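# A lapped sine transform based MINRES preconditioner with uniform spectral bounds for passive all-at-once Toeplitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a fast orthogonal transform in time that preconditions every passive block lower triangular Toeplitz system. Passive means that the symbol has positive definite Hermitian part in the open unit disc. The blocks must be symmetric up to a signature, which can always be arranged by doubling their size. No commutation, bandedness or sector condition is required, so undamped waves and arbitrary nonnegative damping are included. The preconditioner is symmetric positive definite and costs one spatial solve per time step, all in parallel. The preconditioned flipped matrix has its spectrum in $[-C,-1/C]\cup[1/C,C]$, where $C$ is an absolute constant. We extend the method to time-dependent diffusion of bounded contrast in time, through the normal equations, and to multistep schemes with commuting symmetric blocks that satisfy the root condition. A transform of redundancy two handles arbitrary power-bounded propagators. We also show that the usual design principle fails for waves. For a one-dimensional leap-frog matrix, no well-conditioned transform in time gives a preconditioner spectrally equivalent to the absolute value of the matrix, or to its normal equations.

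## 1 Introduction

All-at-once methods collect the time levels of a discretized evolutionary partial differential equation in one linear system. The system is preconditioned by a matrix that a fast transform in time splits into independent spatial problems; see [1] for a survey. We ask how large a class of problems one orthogonal transform can handle, uniformly in the number $n$ of time steps and the number $m$ of spatial unknowns.

As a model problem, take the heat equation with mass matrix $M$ and stiffness matrix $K$. The $\theta$-method with step $\tau$ gives $\mathcal T\mathbf u=\mathbf f$, where

$$\mathcal T=T_n[g]=[A_{t-s}]_{t,s=1}^n,\qquad g(z)=\sum_{k\ge0}A_kz^k,\qquad A_k=0\quad(k<0),$$

and $g(z)=(1-z)M+\tau(\theta+(1-\theta)z)K$. More generally, we consider any $g$ that is analytic in the open unit disc $\mathbb D$ and has real $m\times m$ coefficients. The main assumptions are as follows, where $\operatorname{Re}B=(B+B^*)/2$.

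- **(A1)** *Passivity:* $\operatorname{Re}g(z)\succ0$ for $z\in\mathbb D$.
- **(A2)** *Symmetry:* $JgJ=g^T$ for some real symmetric orthogonal matrix $J$.

For symmetric blocks, take $J=I$. If no such $J$ exists, replace $g$ by $\operatorname{diag}(g,g^T)$ and let $J$ exchange the two copies. We take $n\ge4$ even, adding a time step if necessary.

Let $Y_n$ be the anti-identity matrix and $\mathcal Y=Y_n\otimes J$. Then $\mathcal{YT}$ is symmetric, and the minimal residual (MINRES) method applies to $\mathcal{YT}\mathbf u=\mathcal Y\mathbf f$ with any symmetric positive definite (SPD) preconditioner.

The flip is due to Pestana and Wathen [2] and was brought to evolutionary problems in [3]. Hon, Fung, Dong and Serra-Capizzano [4] approximate the ideal preconditioner $(\mathcal T^T\mathcal T)^{1/2}$ by a sine transform matrix built from $|g|$. Their clustering analysis assumes commuting blocks and fixed $m$. They propose the method for banded schemes in general, and leave open the joint limit $m,n\to\infty$ and time-dependent coefficients. Further clustering results appear in [5].

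Uniform bounds are known in several special settings.

- For parabolic problems, they have been obtained through saddle-point formulations and trigonometric transforms [6, 7].
- Preconditioning by the symmetric part gives them when the symbol lies in a sector [8].
- Absolute value $\alpha$-circulants give them for diagonally dominant commuting blocks [9] and for the implicit leap-frog scheme [10]. Here $\alpha$ must be sufficiently small, as in the GMRES theory of [11], and the transform has condition number about $1/\alpha$.

For the classical unitary algebras, there are negative results in the multilevel case [12, 13].

We divide the time axis into $N=O(\log n)$ overlapping windows. Their lengths $\ell_j$ decrease geometrically towards both ends and towards the midpoint. Let $\mathcal Q$ be the associated orthogonal lapped transform, defined in Section 2.3; it depends only on $n$ and $J$. Put $\Pi_\pm=(I\pm J)/2$ and $\Xi=\mathrm i\Pi_++\Pi_-$. For $\beta\ge0$, the proposed preconditioner is

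$$\mathcal P=\mathcal Q\,\operatorname{blockdiag}\big(\omega_j^2D_{j,k}\big)\,\mathcal Q^T,\qquad D_{j,k}=\Xi^*X_j(z_{j,k})\,\Xi, \tag{1}$$

where $1\le j\le N$, $1\le k\le\ell_j$, and

$$z_{j,k}=e^{-1/\ell_j+\mathrm ix_{j,k}},\qquad x_{j,k}=\frac{(k-\frac12)\pi}{\ell_j},\qquad \omega_j=2^{\beta(\frac{N+1}2-j)}.$$

With $R=\operatorname{Re}g$ and $Z=(\operatorname{Re}g^{-1})^{-1}$, we allow two choices.

- **Choice I:** $X_j=R$ for $j\le N/2$, and $X_j=Z$ for $j>N/2$. No matrix square roots occur.
- **Choice II:** $X_j=R\#Z$, the matrix geometric mean. For commuting symmetric blocks this equals $|g|$.

Our main result, Theorem 6, states that under (A1) and (A2), with $0<\beta\le1$, every eigenvalue of $\mathcal P^{-1}\mathcal{YT}$ satisfies

$$\beta/C\le|\lambda|\le C/\beta,$$

where $C$ is absolute. We know of no earlier preconditioner of transform type with such a bound for the whole passive class. Nor do we know of one for the wave equation whose transform is orthogonal.

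The factors $\omega_j$ deliberately move $\mathcal P$ away from $(\mathcal T^T\mathcal T)^{1/2}$. The flip turns them into a similarity transformation that damps the influence of earlier windows on later ones. Theorem 12 shows that, for waves, some departure from $(\mathcal T^T\mathcal T)^{1/2}$ is unavoidable.

Several ingredients are borrowed. Lapped transforms are due to Malvar [14] and to Coifman and Meyer [15], and were used on geometrically graded windows in [16]. Sampling the symbol inside the disc is familiar from convolution quadrature [17] and from $\alpha$-circulants. The factors $\omega_j$ resemble the power weights of Kondrat'ev [18]. Phase-space frames were used for Helmholtz preconditioning in [19].

Section 2 contains the preliminaries and Section 3 the main results. Section 4 treats stable schemes that need not be passive, and Section 5 proves the lower bounds. Examples and conclusions follow in Sections 6 and 7.

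## 2 Preliminaries

Throughout, $C$ denotes an absolute constant, and subscripts show what other constants depend on. We write $\|u\|_H^2=u^*Hu$ for $H\succeq0$, and $\kappa_2$ for the spectral condition number.

### 2.1 Block Toeplitz matrices

If $g$ is invertible on $\mathbb D$, then $T_n[g]^{-1}=T_n[g^{-1}]$. For $u=(u_t)_{t=1}^n\in\mathbb C^{mn}$, $0<r<1$, $t_*\in\mathbb R$ and $\sigma\in\{-1,0,1\}$, put

$$\hat u_\sigma(x)=\sum_t r^{\sigma(t-t_*)}u_te^{\mathrm ixt}.$$

Let $H=\operatorname{Re}\mathcal T$ have blocks $H_{ts}$, and let $H_r=[r^{|t-s|}H_{ts}]$. Termwise integration gives

$$v^*\mathcal Tu=\frac1{2\pi}\int_{-\pi}^{\pi}\hat v_{-1}^*\,g(re^{\mathrm ix})\,\hat u_1\,dx,\qquad u^*H_ru=\frac1{2\pi}\int_{-\pi}^{\pi}\hat u_0^*\,R(re^{\mathrm ix})\,\hat u_0\,dx. \tag{2}$$

Under (A1), letting $r\to1$ shows that $H\succeq0$.

We use the standard MINRES estimate [20, Theorem 4.14]. If the eigenvalues of $\mathcal P^{-1}\mathcal{YT}$ have moduli in $[a,\kappa a]$, with $a>0$, then the residuals satisfy

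$$\|\mathbf r_k\|_{\mathcal P^{-1}}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor k/2\rfloor}\|\mathbf r_0\|_{\mathcal P^{-1}}. \tag{3}$$

### 2.2 Matrix functions

For $z,\zeta\in\mathbb D$, let $\varrho=|z-\zeta|/|1-\bar\zeta z|$ and

$$h(z,\zeta)=\frac{1+\varrho}{1-\varrho}\le\frac{4|1-\bar\zeta z|^2}{(1-|z|^2)(1-|\zeta|^2)}.$$

Thus $\log h$ is the distance in the metric $2|dz|/(1-|z|^2)$. Harnack's inequality says that $p(z)\le h(z,\zeta)p(\zeta)$ for every positive harmonic function $p$. For $L\ge\ell\ge1$, with $|x-y|$ measured modulo $2\pi$, we have

$$h(e^{-1/L+\mathrm ix},e^{-1/\ell+\mathrm iy})\le C\frac L\ell(1+\ell|x-y|)^2,\qquad h(0,e^{-1/L+\mathrm ix})\le1+2L. \tag{4}$$

**Definition.** A Hermitian positive definite function $X$ on $\mathbb D$ is a *weight of order $b$* if $X(z)\preceq h(z,\zeta)^bX(\zeta)$ for all $z,\zeta$. It is *symmetric* if $X(\bar z)=\overline{X(z)}=JX(z)J$.

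Both properties pass to $X^{-1}$. The matrix $\Xi$ is unitary and $\bar\Xi=-J\Xi$. Hence $\Xi^*X(z)\Xi$ is real and SPD for every symmetric weight.

Recall that $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ is monotone in both arguments and commutes with congruences [21, Chapter 4].

**Lemma 1.** *Assume (A1) and (A2), and let $(X,X')$ be $(R,Z)$, $(Z,R)$ or $(R\#Z,R\#Z)$. Then $X$ and $X'$ are symmetric weights of order $1$, both lie between $R$ and $Z$, and $X'^{-1/2}gX^{-1/2}$ is unitary.*

*Proof.* Fix $z$ and diagonalize the Hermitian and skew-Hermitian parts of $g(z)$ by one congruence. This gives $g=E^*\operatorname{diag}(1+\mathrm i\lambda_p)E$ with real $\lambda_p$. Consequently,

$$R=E^*E,\qquad Z=E^*\operatorname{diag}(1+\lambda_p^2)E,\qquad R\#Z=E^*\operatorname{diag}\big(\sqrt{1+\lambda_p^2}\big)E.$$

The ordering and the unitarity follow.

For $v\ne0$, the functions $v^*Rv$ and $v^*Z^{-1}v$ are positive and harmonic. So $R$ and $Z$ have order $1$, and by monotonicity so does their mean. Symmetry follows from $g(\bar z)=\overline{g(z)}$ and $J\bar gJ=g^*$. ∎

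If $g$ is invertible on $\mathbb D$, integrating the derivative of $\log\|g(z)v\|$ along a geodesic gives

$$\sup_{\mathbb D}(1-|z|^2)\|g'g^{-1}\|\le2b\quad\Longrightarrow\quad\|g(z)v\|\le h(z,\zeta)^b\|g(\zeta)v\|. \tag{5}$$

### 2.3 The lapped transform

Let $d\ge0$ be the largest integer with $2^{d+2}-2\le n/2$, and put $e=n/2-2^{d+2}+2$. Then $0\le e<2^{d+2}$. Insert $\lceil e/2\rceil$ into the increasing list $1,2,\dots,2^d$ and $\lfloor e/2\rfloor$ into the decreasing list $2^d,\dots,2,1$, keeping each sorted and omitting zeros. Join the two lists and append the mirror image of the result.

This gives lengths $\ell_1,\dots,\ell_N$ with sum $n$. Writing $j'=N+1-j$, we have

$$\ell_{j'}=\ell_j,\qquad \ell_1=\ell_{N/2}=1,\qquad \tfrac12\le\ell_{j+1}/\ell_j\le2,\qquad 1+2\ell_j\le n,\qquad N\le4\log_2n.$$

Put $t_j=\frac12+\ell_1+\dots+\ell_j$ and $\eta_j=\frac12\min(\ell_j,\ell_{j+1})$ for $0\le j\le N$, with $\ell_0=\ell_{N+1}=1$. Fix once and for all a smooth function $s\ge0$ that vanishes on $(-\infty,-1]$ and satisfies $s(t)^2+s(-t)^2=1$. The windows are

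$$w_j(t)=s\Big(\frac{t-t_{j-1}}{\eta_{j-1}}\Big)\,s\Big(\frac{t_j-t}{\eta_j}\Big).$$

Each vanishes outside an open interval of length at most $2\ell_j$, and $|w_j^{(p)}|\le C_p\ell_j^{-p}$. On the integers, $\sum_jw_j^2$ is the indicator of $\{1,\dots,n\}$. Two different windows share an integer only if they are adjacent and lie in the same half. Otherwise their supports in $\mathbb Z$ are disjoint and ordered as their indices.

For $j\le N/2$ and $c=(c_k)_{k=1}^{\ell_j}$, with $c_k\in\mathbb R^m$, define

$$(\Phi_jc)_t=\sqrt{\frac2{\ell_j}}\,w_j(t)\sum_{k=1}^{\ell_j}\big[\sin\big(x_{j,k}(t-t_{j-1})\big)\Pi_++\cos\big(x_{j,k}(t-t_{j-1})\big)\Pi_-\big]c_k.$$

Set $\Phi_{j'}=\mathcal Y\Phi_j$ and $\mathcal Q=[\Phi_1,\dots,\Phi_N]$. For $J=I$, only sines occur and $\mathcal Q=Q_n\otimes I_m$.

We also need complex expansions. A *packet on window $j$* is a vector

$$(\Psi_ja)_t=(2\ell_j)^{-1/2}w_j(t)\sum_{k=1-\ell_j}^{\ell_j}e^{-\mathrm ix_{j,k}t}a_k,\qquad a_k\in\mathbb C^m.$$

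For a weight $X$, we measure its coefficients by $|a|_X^2=\sum_ka_k^*X(z_{j,k})a_k$. Note that $z_{j,1-k}=\bar z_{j,k}$. Also, $\mathcal Y\Psi_ja$ is a packet on window $j'$ whose $k$th coefficient is a unimodular multiple of $Ja_{1-k}$.

**Lemma 2.** *The matrix $\mathcal Q$ is orthogonal. Moreover, $\Phi_jc=\Psi_ja$ for coefficients $a$ such that, for every symmetric weight $X$,*

$$|a|_X^2=2\sum_{k=1}^{\ell_j}c_k^T\,\Xi^*X(z_{j,k})\Xi\,c_k.$$

*Proof.* Orthogonality follows from the folding argument of [14, 15]. On the integers between $t_{j-1}$ and $t_j$, the normalized sines form the orthogonal DST-IV matrix. They are odd about $t_{j-1}$ and even about $t_j$. Extending them and multiplying by the windows therefore amounts to applying

$$\begin{bmatrix}s(y/\eta_j)&-s(-y/\eta_j)\\ s(-y/\eta_j)&s(y/\eta_j)\end{bmatrix}$$

to each pair of integer positions $(t_j-y,t_j+y)$ with $0<y<\eta_j$. These pairs are disjoint, and none crosses the boundary of a half. The cosines are treated in the same way, with the DCT-IV matrix and the transposed rotations. The second half is the image of the first under $\mathcal Y$.

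Next,

$$2(\sin\vartheta\,\Pi_++\cos\vartheta\,\Pi_-)=e^{-\mathrm i\vartheta}\Xi+e^{\mathrm i\vartheta}\bar\Xi.$$

So, for $j\le N/2$ and $k\ge1$, the coefficient $a_k$ is a unimodular multiple of $\Xi c_k$, and $a_{1-k}=\bar a_k$. Since $J\bar\Xi=-\Xi$, the same holds on the second half. The indices $k$ and $1-k$ contribute equally to $|a|_X^2$. ∎

## 3 Main results

In this section (A1) and (A2) hold, and $\mathcal P$ is given by (1) with Choice I or II.

### 3.1 Implementations

The product $\mathcal P^{-1}\mathbf v$ is computed in three steps.

1. Compute $c=\mathcal Q^T\mathbf v$.
2. For all $(j,k)$ in parallel, compute $\tilde c_{j,k}=\omega_j^{-2}D_{j,k}^{-1}c_{j,k}$.
3. Compute $\mathcal Q\tilde c$.

In coordinates where $J$ is diagonal, Steps 1 and 3 consist of plane rotations and fast sine and cosine transforms. They cost $O(mn\log n)$ operations.

By (A2), the matrix $G=\Xi^*g(z_{j,k})\Xi$ is complex symmetric. With Choice I, $D_{j,k}$ is the entrywise real part of $G$ on the first half. On the second half, $D_{j,k}^{-1}c_{j,k}$ is the entrywise real part of $G^{-1}c_{j,k}$. Step 2 thus consists of $n/2$ real SPD solves and $n/2$ solves with values of the symbol.

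Replacing the $D_{j,k}$ by spectrally equivalent SPD matrices changes the bounds below only by the equivalence constants.

### 3.2 Eigenvalue analysis of $\mathcal P^{-1}\mathcal{YT}$

We first show that a packet is controlled by the values of a weight at the nodes of its own window.

**Lemma 3.** *Let $X$ be a weight of order $b$, and let $u=\Psi_ja$. Let $L\ge\ell_j$ and $r=e^{-1/L}$, and suppose that $|t-t_*|\le L$ on the support of $w_j$. Then, for $\sigma\in\{-1,0,1\}$,*

$$\int_{-\pi}^{\pi}\|X(re^{\mathrm ix})^{1/2}\hat u_\sigma(x)\|^2dx\le C_b\,(L/\ell_j)^b\,|a|_X^2.$$

*Proof.* Drop the index $j$. We have

$$\hat u_\sigma(x)=(2\ell)^{-1/2}\sum_kW(x-x_k)a_k,\qquad W(y)=\sum_tw(t)r^{\sigma(t-t_*)}e^{\mathrm iyt}.$$

The $p$th differences of $w(t)r^{\sigma(t-t_*)}$ are bounded by $C_p\ell^{-p}$, and at most $2\ell+p$ of them are nonzero. Summation by parts gives $|W(y)|\le C_p\ell(1+\ell|y|)^{-p}$ for $|y|\le\pi$.

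Put $\gamma_k=\|X(z_k)^{1/2}a_k\|$ and take $p\ge b+2$. By (4),

$$\|X(re^{\mathrm ix})^{1/2}\hat u_\sigma(x)\|\le C_b\,\ell^{1/2}(L/\ell)^{b/2}\sum_k\frac{\gamma_k}{(1+\ell|x-x_k|)^2}.$$

The nodes are $\pi/\ell$ apart, so $\sum_k(1+\ell|x-x_k|)^{-2}\le C$. Apply the Cauchy–Schwarz inequality to the sum and integrate, using $\int_{\mathbb R}(1+\ell|y|)^{-2}dy=2/\ell$. ∎

Next we estimate the interaction of two windows. Part (a) holds for any analytic $g$. Part (b) uses passivity to remove the growth with distance.

**Lemma 4.** *Let $u=\Psi_ja$ and $v=\Psi_i\tilde a$.*

*(a) Put $\delta=|i-j|$ and $L=(\delta+1)\ell_*$, where $\ell_*$ is the largest length among the windows from $i$ to $j$, inclusive. For weights $X,X'$ of order $b$,*

$$|v^*\mathcal Tu|\le C_b(\delta+1)^b2^{b\delta/2}\max_{|z|=e^{-1/L}}\|X'^{-1/2}gX^{-1/2}\|\;|a|_X|\tilde a|_{X'}.$$

*(b) We have $\|u\|_H\le C|a|_R$. If the two windows share no integer, then $|v^*\mathcal Tu|\le C|a|_R|\tilde a|_R$.*

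*Proof.* (a) Both supports lie in an interval of length $2L$; let $t_*$ be its midpoint. Apply the Cauchy–Schwarz inequality to the first formula in (2), and then apply Lemma 3 to each factor. Adjacent lengths differ by at most a factor of two, so $\ell_*^2/(\ell_i\ell_j)\le2^\delta$. This gives the bound.

(b) Let $r=e^{-1/\ell_j}$. The packet $u$ is supported on $p\le2\ell_j$ consecutive integers. The matrix $\Sigma=[r^{|t-s|}]_{t,s=1}^p$ satisfies

$$y^T\Sigma^{-1}y=y_1^2+\sum_{t<p}\frac{(y_{t+1}-ry_t)^2}{1-r^2}.$$

For the all-ones vector $\mathbf 1$, it follows that

$$\mathbf 1^T\Sigma^{-1}\mathbf 1=1+(p-1)\tanh\frac1{2\ell_j}\le2.$$

Hence $2\Sigma-\mathbf 1\mathbf 1^T\succeq0$. Since $H\succeq0$, the Schur product theorem gives $u^*Hu\le2u^*H_ru$. The first claim now follows from (2) and Lemma 3, with $L=\ell_j$ and $\sigma=0$.

Suppose that the supports are disjoint. If $i<j$, then $v^*\mathcal Tu=0$. If $i>j$, then $v^*\mathcal T^Tu=0$, so

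$$|v^*\mathcal Tu|=2|v^*Hu|\le2\|u\|_H\|v\|_H.\qquad∎$$

Put $D_j=\operatorname{blockdiag}_k(D_{j,k})$ and

$$B_{ij}=D_{i'}^{-1/2}\Phi_i^T\mathcal T\Phi_jD_j^{-1/2},\qquad B^-_{ij}=D_i^{1/2}\Phi_i^T\mathcal T^{-1}\Phi_jD_{j'}^{1/2}.$$

The next proposition is where the flip and the factors $\omega_j$ enter. It holds for any invertible block lower triangular $\mathcal T$ and any SPD matrices $D_j$.

**Proposition 5.** *If $\|B_{ij}\|\le\varepsilon_{|i-j|}$ for all $i,j$, then*

$$\|\mathcal P^{-1/2}\mathcal{YT}\mathcal P^{-1/2}\|\le\sum_{\delta=-1}^{N-1}2^{-\beta\delta}\varepsilon_{|\delta|}.$$

*If $\|B^-_{ij}\|\le\varepsilon_{|i-j|}$ for all $i,j$, the same bound holds for the inverse matrix.*

*Proof.* Let $F=\mathcal Q\operatorname{blockdiag}(\omega_j^{-1}D_j^{-1/2})$. Then $\mathcal P^{1/2}F$ is orthogonal, so it suffices to consider $F^T\mathcal{YT}F$.

We have $\mathcal Y\Phi_{i'}=\Phi_i$ and $\omega_{i'}=1/\omega_i$. Therefore the $(i',j)$ block of $F^T\mathcal{YT}F$ and the $(i,j')$ block of its inverse are, respectively,

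$$2^{-\beta(i-j)}B_{ij}\qquad\text{and}\qquad2^{-\beta(i-j)}B^-_{ij}.$$

Both vanish for $i\le j-2$, because $\mathcal T$ and $\mathcal T^{-1}$ are block lower triangular. The blocks with a fixed value of $i-j$ occupy distinct block rows and columns. The norm of the matrix they form is thus the largest of their norms. Sum over $i-j$. ∎

**Theorem 6.** *Assume (A1) and (A2). Let $0\le\beta\le1$, and let $\mathcal P$ be given by (1) with Choice I or II. There is an absolute constant $C$ such that*

$$\sigma(\mathcal P^{-1}\mathcal{YT})\subset[-\Gamma,-1/\Gamma]\cup[1/\Gamma,\Gamma],\qquad\Gamma=C\min\{1/\beta,\ \log n\},$$

*where $1/0=\infty$.*

*Proof.* We show that $\|B_{ij}\|\le C$, using Lemma 2 to pass to packets.

Suppose that $|i-j|\le1$ and that the windows lie in the same half. Then $(X_j,X_{i'})$ is one of the pairs in Lemma 1. Lemma 4(a) applies with $b=1$, and the maximum in it equals $1$.

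In every other case the windows share no integer. Then Lemma 4(b) applies, because $R\preceq X_j$ and $R\preceq X_{i'}$.

The symbol $g^{-1}$ is also passive, and $\mathcal T^{-1}=T_n[g^{-1}]$. The same two arguments apply to it with the weights $X_{j'}^{-1}$ and $X_i^{-1}$. Indeed, $X_i^{1/2}g^{-1}X_{j'}^{1/2}$ is unitary when the windows lie in the same half, and both weights dominate $Z^{-1}=\operatorname{Re}g^{-1}$. Hence $\|B^-_{ij}\|\le C$.

Finally,

$$\sum_{\delta=-1}^{N-1}2^{-\beta\delta}\le2+\min\{2/\beta,N\}.$$

By Proposition 5, the symmetric matrix $\mathcal P^{-1/2}\mathcal{YT}\mathcal P^{-1/2}$ and its inverse both have norm at most $\Gamma$. ∎

The estimate (3) is stated in a norm that depends on $\mathcal P$. This matters here, because an exponentially graded preconditioner could produce good eigenvalues in a useless norm. Our grading is only polynomial.

**Corollary 7.** *In the setting of Theorem 6, fix $\beta>0$. Then MINRES converges in the sense of (3) at a rate independent of $n$, $m$ and $g$. If in addition $A_0$ is symmetric, then*

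$$n^{-1-4\beta}(I_n\otimes A_0)\preceq\mathcal P\preceq n^{1+4\beta}(I_n\otimes A_0),$$

*and $C_\beta\log(n/\varepsilon)$ iterations reduce the error in the $I_n\otimes A_0$ norm by any given factor $\varepsilon\in(0,1)$.*

*Proof.* Use (3) with $\kappa=\Gamma^2$. If $A_0$ is symmetric, then $X_j(0)=A_0$, and (4) gives $n^{-1}A_0\preceq X_j(z_{j,k})\preceq nA_0$. Also $n^{-4\beta}\le\omega_j^2\le n^{4\beta}$. Since $A_0$ commutes with $J$, it commutes with $\Xi$, and $I_n\otimes A_0$ commutes with $\mathcal Q$. This proves the two inequalities.

The error satisfies $\Gamma^{-1}\|\mathbf e_k\|_{\mathcal P}\le\|\mathbf r_k\|_{\mathcal P^{-1}}\le\Gamma\|\mathbf e_k\|_{\mathcal P}$. Changing norms in (3) therefore costs at most a factor $\Gamma^2n^{1+4\beta}$. ∎

### 3.3 Normal equations and time-dependent coefficients

Time-dependent coefficients destroy the Toeplitz structure and the symmetry of the flipped matrix. The same $\mathcal P$ still works if the perturbation is controlled by the dissipation $H$.

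**Theorem 8.** *In the setting of Theorem 6, let $\widetilde{\mathcal T}=\mathcal T+\mathcal E$ be real and block lower triangular. Suppose that, for some $0<\mu\le1$,*

$$|v^T\mathcal Eu|\le\|u\|_H\|v\|_H\quad\text{for all real }u,v,\qquad\operatorname{Re}\widetilde{\mathcal T}\succeq\mu H.$$

*Then the singular values of $\mathcal P^{-1/2}\mathcal Y\widetilde{\mathcal T}\mathcal P^{-1/2}$ lie in $[\mu/(C\Gamma),\,C\Gamma]$.*

*Proof.* The diagonal blocks of $\widetilde{\mathcal T}$ have positive definite symmetric parts, so $\widetilde{\mathcal T}$ is invertible. By Lemma 4(b), replacing $\mathcal T$ by $\widetilde{\mathcal T}$ changes each $B_{ij}$ by at most $C$ in norm.

For the inverse, put $H'=\operatorname{Re}\mathcal T^{-1}$, and note that

$$\|\mathcal T^{-1}f\|_H=\|\mathcal T^{-T}f\|_H=\|f\|_{H'}.$$

Let $u=\mathcal T^{-1}f$ and $u+y=\widetilde{\mathcal T}^{-1}f$. Testing $\widetilde{\mathcal T}y=-\mathcal Eu$ with $y$ gives $\mu\|y\|_H\le\|u\|_H$. Since also $y=-\mathcal T^{-1}\mathcal E(u+y)$, we obtain

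$$|v^T(\widetilde{\mathcal T}^{-1}-\mathcal T^{-1})f|\le(1+1/\mu)\|f\|_{H'}\|v\|_{H'}.$$

By Lemma 4(b) for $g^{-1}$, each $B^-_{ij}$ changes by at most $C/\mu$. Proposition 5 completes the proof. ∎

For fixed $\beta>0$, the conjugate gradient method on these normal equations thus has a rate depending only on $\mu$. Its implementation needs $\mathcal P^{-1}$ but not $\mathcal P^{-1/2}$.

## 4 Extension to multistep methods

Leap-frog and high-order backward difference schemes need not be passive. We now drop (A1) and compensate with a larger $\beta$.

### 4.1 Commuting blocks and the root condition

Let $g$ be a polynomial of degree at most $l$ with real symmetric coefficients. Suppose that $A_0$ is SPD and that the matrices $A_0^{-1}A_k$ commute. The commutation holds whenever the blocks are linear combinations of an SPD matrix $M$ and a symmetric matrix $K$, even if $MK\ne KM$.

Then $g=E^T\operatorname{diag}(g_p)E$, with $E$ real and constant, $E^TE=A_0$ and $g_p(0)=1$. Define $\mathcal P$ by (1) with

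$$J=I,\qquad X_j=E^T\operatorname{diag}(|g_p|)E.$$

**Theorem 9.** *Let $g$ be as above. Suppose that $\det g$ has no zero in $\mathbb D$, and let $\beta>l/2$. Then the eigenvalues of $\mathcal P^{-1}\mathcal{YT}$ have moduli in $[1/C_{l,\beta},C_{l,\beta}]$, and*

$$n^{-l-4\beta}(I_n\otimes A_0)\preceq\mathcal P\preceq n^{l+4\beta}(I_n\otimes A_0).$$

*Conversely, let $g$ be fixed and let $\det g$ have a zero in $\mathbb D$. Then no SPD preconditioners with polynomially bounded condition numbers give such spectral bounds uniformly in $n$.*

*Proof.* Each $g_p$ is a product of at most $l$ factors $1-az$ with $|a|\le1$. Hence $(1-|z|^2)|g_p'/g_p|\le2l$, and by (5), $X_j$ is a symmetric weight of order $l$. Moreover, $X_j^{-1/2}gX_j^{-1/2}$ is unitary.

Lemma 4(a), applied to $g$ and $g^{-1}$, allows us to take $\varepsilon_\delta=C_l(\delta+1)^l2^{l\delta/2}$ in both parts of Proposition 5. The resulting series converges for $\beta>l/2$. The bounds on $\mathcal P$ follow as in Corollary 7.

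For the converse, let $g(z_0)\xi=0$ with $\xi\neq0$ and $0<|z_0|<1$. The vector $u_t=z_0^{-t}\xi$ satisfies $(\mathcal Tu)_t=0$ for $t>l$, so $\kappa_2(\mathcal T)$ grows exponentially. But every SPD matrix $\mathcal P$ satisfies

$$\kappa_2(\mathcal T)\le\kappa_2(\mathcal P)\,\kappa_2(\mathcal P^{-1/2}\mathcal{YT}\mathcal P^{-1/2}).\qquad∎$$

The roots may lie anywhere on the unit circle and may be multiple. The constants do not depend on their positions.

### 4.2 Noncommuting blocks

Commutation can also be dropped if we use all the complex packets, which doubles the number of coefficients. The frequencies of window $j$ are $2\ell_j$ equispaced points, and its support contains at most $2\ell_j$ integers. Hence $\Psi_j\Psi_j^*$ is multiplication by $w_j^2$, and $\sum_j\Psi_j\Psi_j^*=I$.

**Theorem 10.** *Assume (A2). Suppose that $g(0)=I$, that $g$ is invertible on $\mathbb D$, and that $(1-|z|^2)\|g'g^{-1}\|\le2b$ there. Let $\beta>2b$ and define*

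$$\widehat{\mathcal P}^{-1}=\sum_j\omega_j^{-2}\Psi_j\widehat D_j^{-1}\Psi_j^*,\qquad \widehat D_j=\begin{cases}\operatorname{blockdiag}_k\big((g^*g)(z_{j,k})\big),&j\le N/2,\\ I,&j>N/2.\end{cases}$$

*Then $\widehat{\mathcal P}$ is real and SPD, with spectrum in $[n^{-2b-4\beta},n^{2b+4\beta}]$. The eigenvalues of $\widehat{\mathcal P}^{-1}\mathcal{YT}$ have moduli in $[1/C_{b,\beta},C_{b,\beta}]$.*

*Proof.* The terms with indices $k$ and $1-k$ are conjugate, so $\widehat{\mathcal P}$ is real. By (5), $g^*g$ is a weight of order $2b$, and so is $gg^*=J\overline{g^*g}J$. Together with (4), this gives the bounds on $\widehat{\mathcal P}$.

Put $F=[\omega_j^{-1}\Psi_j\widehat D_j^{-1/2}]_j$ and $\widetilde F=[\omega_j\Psi_j\widehat D_j^{1/2}]_j$. The matrix $\widehat{\mathcal P}^{1/2}F$ has orthonormal rows, and $F\widetilde F^*=I$. It therefore suffices to bound $F^*\mathcal{YT}F$ and $\widetilde F^*\mathcal T^{-1}\mathcal Y\widetilde F$.

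Absorb $\mathcal Y$ into the packets, as in Proposition 5. The blocks again carry the factor $2^{-\beta(i-j)}$ and vanish for $i\le j-2$. For the first matrix, the weights $(X_j,X'_j)$ on window $j$ are $(g^*g,I)$ in the first half and $(I,gg^*)$ in the second. For the second matrix, they are replaced by $(X_j'^{-1},X_j^{-1})$. So Lemma 4(a) requires bounds for

$$X_i'^{-1/2}gX_j^{-1/2}\qquad\text{and}\qquad X_i^{1/2}g^{-1}X_j'^{1/2}.$$

Both are unitary when the windows lie in the same half. If $i\le N/2<j$, the blocks vanish.

If $j\le N/2<i$, both matrices have norm $\|g(z)^{-1}\|$, which is at most $(3L)^b$ by (4) and (5). In this case the windows from $j$ to $i$ include one of length one, so $L\le(\delta+1)2^\delta$.

We may therefore take $\varepsilon_\delta=C_b(\delta+1)^{3b}2^{2b\delta}$, and the series converges for $\beta>2b$. ∎

For a recursion $u_t=Gu_{t-1}+f_t$ with $\sup_k\|G^k\|\le b$, the symbol $g=I-zG$ satisfies $\|g'g^{-1}\|\le b/(1-|z|)$. After doubling if necessary, Theorem 10 thus covers every real power-bounded propagator.

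## 5 A barrier for absolute value preconditioners

Let $S_n$ be the lower shift matrix. The leap-frog scheme for $u_{tt}=u_{xx}$ at Courant number one has the all-at-once matrix

$$\mathcal T_W=(I+S_n^2)\otimes I_m-S_n\otimes(S_m+S_m^T).$$

Theorem 9 applies to it. We show that its absolute value nevertheless cannot be matched by any well-conditioned transform in time. The argument is an uncertainty principle, in the spirit of the finite Balian–Low theorems [22].

The spatial sine transform splits $\mathcal T_W$ into the matrices

$$T_c=g_c(S_n),\qquad g_c(z)=1-2cz+z^2,\qquad c=\cos\frac{p\pi}{m+1},\quad1\le p\le m.$$

Write $|T|=(T^*T)^{1/2}$. The next lemma says that a fixed vector can resonate near only one value of $c$.

**Lemma 11.** *For each $q\in\mathbb C^n$ there is $c_0\in[-1,1]$ such that, for all $c\in[-1,1]$,*

$$\|q\|\,\|T_cq\|\ge q^*|T_c|q\ge\tfrac1{122}(1-c^2)|c-c_0|\,\|q\|^2.$$

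*Proof.* The first inequality is the Cauchy–Schwarz inequality. For the second, let $c_0$ minimize $q^*|T_c|q$ over $[-1,1]$. We may assume $|c|<1$ and $d=|c-c_0|>0$.

Put $\lambda=d/2\le1$ and $G=g_c+\lambda(1-z^2)$. On the unit circle,

$$|G(e^{\mathrm ix})|^2=4(\cos x-c)^2+4\lambda^2\sin^2x\ge4\lambda^2(1-|c|)^2.$$

This holds for every $\lambda\in(0,1]$, and $G=2-2cz$ when $\lambda=1$. By the argument principle, $G$ has no zero in the closed disc. The function $F=\lambda(1-z^2)/G$ satisfies $|F|\le1$, $|Fg_c|\le d$ and $|Fg_{c_0}|\le3d$ there.

Let $a=(z-2c)/(2(c_0-c))$. Then $(1-a)g_c+ag_{c_0}=1$ and $|a|\le3/(2d)$. Hence $f+f_0=1$, where

$$f_0=Fa\,g_{c_0},\qquad f=\big(1/G+F(1-a)\big)g_c.$$

In the supremum norm on the disc,

$$\|f_0\|\le\frac92,\qquad\Big\|\frac{f_0}{g_{c_0}}\Big\|\le\frac3{2d},\qquad\|f\|\le\frac{11}2,\qquad\Big\|\frac f{g_c}\Big\|\le\frac{11}{2d(1-c^2)}.$$

The norm of a Toeplitz matrix is at most the supremum of its symbol, and the square root is operator monotone. Thus

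$$|f(S_n)|^2\preceq\|f\|\,|f(S_n)|\preceq\|f\|\,\|f/g_c\|\,|T_c|,$$

and likewise for $f_0$. It follows that

$$\|q\|^2\le2\|f(S_n)q\|^2+2\|f_0(S_n)q\|^2\le\frac{61}{d(1-c^2)}\,q^*\big(|T_c|+|T_{c_0}|\big)q.$$

The minimality of $c_0$ completes the proof. ∎

**Theorem 12.** *Let $m\ge2n$. Let $\mathcal P=(V\otimes I_m)^*\mathcal D(V\otimes I_m)$, where $V\in\mathbb C^{n\times n}$ is invertible and $\mathcal D$ is Hermitian positive definite and block diagonal with $m\times m$ blocks. Let $K_s$ be the ratio of the extreme eigenvalues of $\mathcal P^{-1}|\mathcal T_W|^s$. Then*

$$K_1\ge\frac{\log^2n}{C\,\kappa_2(V)^2},\qquad K_2\ge\frac n{C\,\kappa_2(V)^2}.$$

*Proof.* Scale so that $\|V\|=1$ and $\mathcal P\preceq|\mathcal T_W|^s\preceq K_s\mathcal P$. The columns $q_k$ of $V^{-1}$ then have norm at least $1$. Let $c_k$ be the number that Lemma 11 assigns to $q_k$.

Let $\xi$ be the unit spatial eigenvector belonging to $c$. Testing the upper inequality on $q_k\otimes\xi$, and the lower one on $u\otimes\xi$, gives

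$$\sum_k|(Vu)_k|^2\,q_k^*|T_c|^sq_k\le K_s\,u^*|T_c|^su.$$

Take $u_t=\chi_te^{\mathrm iyt}$ with $\cos y=c$ and real $\chi_t$. Put $f_k(y)=\sum_tV_{kt}\chi_te^{\mathrm iyt}$. For $s=1,2$, Lemma 11 yields

$$\sum_k|f_k(y)|^2\big(\sin^2y\,|\cos y-c_k|\big)^s\le CK_s\,u^*|T_c|^su. \tag{6}$$

This holds at all $2m+2$ points $y=p\pi/(m+1)$ of the circle, and is trivial at $y=0,\pi$. We average over these points. Parseval's identity is exact for trigonometric polynomials involving at most $2m+2$ consecutive frequencies, which covers all those below.

With $\chi_0=\chi_{-1}=0$, we have

$$(T_cu)_t=e^{\mathrm iyt}(\chi_t-\chi_{t-1})-e^{\mathrm iy(t-2)}(\chi_{t-1}-\chi_{t-2}).$$

Therefore

$$\|T_cu\|^2\le4\sum_{t=1}^n(\chi_t-\chi_{t-1})^2. \tag{7}$$

*The case $s=2$.* Take $\chi_t=t/n$, so that $\|T_cu\|^2\le4/n$. The coefficient of $\sin^2y\,(\cos y-c_k)f_k(y)$ at frequency $n+3$ has modulus $|V_{kn}|/8$. The average of the left side of (6) is thus at least $\kappa_2(V)^{-2}/64$. This proves the bound on $K_2$.

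*The case $s=1$.* Take $\chi_t=\log\frac{n+1}{n+1-t}$. We first bound the right side of (6). The spectral theorem gives

$$u^*|T_c|u=\frac2\pi\int_0^\infty\min_v\big(\|u-v\|^2+\lambda^{-2}\|T_cv\|^2\big)\,d\lambda.$$

For $1/(n+1)\le\lambda\le1$, obtain $v$ from $u$ by replacing $\chi_t$ with $\min\{\chi_t,\log((n+1)\lambda)\}$. Comparison with integrals, together with (7), gives

$$\|u-v\|^2\le\int_0^{1/\lambda}\log^2(\lambda x)\,dx=\frac2\lambda,\qquad\|T_cv\|^2\le4\int_{1/\lambda}^\infty\frac{dx}{x^2}=4\lambda.$$

At the two endpoints these bounds read $\|u\|^2\le2(n+1)$ and $\|T_cu\|^2\le4$. Using $v=0$ for smaller $\lambda$ and $v=u$ for larger $\lambda$, we obtain $u^*|T_c|u\le C\log n$.

For the left side of (6), define polynomials $F_\nu$ by $F_\nu(\cos y)=\sin y\,\sin\nu y$. On $[-1,1]$ they satisfy $|F_\nu|\le1$ and $|F_\nu'|\le2\nu$. Hence

$$\sum_{\nu=1}^n\frac{|F_\nu(c)-F_\nu(c_k)|^2}{\nu^2}\le4\sum_{\nu\ge1}\min\{\nu^{-2},|c-c_k|^2\}\le8|c-c_k|.$$

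Consider the coefficients of $\sin y\,\big(F_\nu(\cos y)-F_\nu(c_k)\big)f_k(y)$ at frequencies $n+2$ and above. The constant $F_\nu(c_k)$ does not contribute to them. They are therefore obtained by applying to the $k$th row of $V$ a matrix $M_\nu$ that does not depend on $k$.

For $t>n-\nu$, column $t$ of $M_\nu$ has an entry of modulus $\chi_t/8$, at frequency $t+\nu+2$. The squared moduli of all these coefficients, summed over $k$, thus total

$$\|M_\nu V^T\|_F^2\ge\frac{\|M_\nu\|_F^2}{\kappa_2(V)^2}\ge\frac{\nu}{64\,\kappa_2(V)^2}\log^2\frac{n+1}\nu.$$

So the average of the left side of (6) is at least

$$\frac1{512\,\kappa_2(V)^2}\sum_{\nu=1}^n\frac1\nu\log^2\frac{n+1}\nu\ge\frac{\log^3(n+1)}{1536\,\kappa_2(V)^2}.$$

Dividing by $C\log n$ proves the bound on $K_1$. ∎

The theorem also limits nonsymmetric preconditioners, including $\alpha$-circulants.

**Corollary 13.** *Let $m\ge2n$ and $\mathcal C=(V^{-1}\otimes I_m)\mathcal D(V\otimes I_m)$, where $\mathcal D$ is invertible and block diagonal with $m\times m$ blocks. Then $\kappa_2(\mathcal T_W\mathcal C^{-1})$ and $\kappa_2(\mathcal C^{-1}\mathcal T_W)$ are both at least $\sqrt n/(C\kappa_2(V)^2)$.*

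*Proof.* Apply Theorem 12 with $\mathcal D^*\mathcal D$ in place of $\mathcal D$, and note that $K_2\le\kappa_2(V)^2\kappa_2(\mathcal T_W\mathcal C^{-1})^2$. For left preconditioning, use $\mathcal T_W^T=\mathcal Y\mathcal T_W\mathcal Y$, where $J=I$. The matrix $\mathcal Y\mathcal C^T\mathcal Y$ has the same form as $\mathcal C$, with $V^{-T}Y_n$ in place of $V$. ∎

These are lower bounds on condition numbers, not on iteration counts.

## 6 Examples

The examples verify the hypotheses; no numerical experiments are reported. Throughout, $M$ is SPD, and $K$ and $B$ are symmetric positive semidefinite. We write $\Delta(z)$ for the discrete time derivative of an A-stable multistep method, so that $\operatorname{Re}\Delta>0$ in $\mathbb D$. For the $\theta$-method with $1/2\le\theta\le1$,

$$\Delta(z)=\frac{1-z}{\tau(\theta+(1-\theta)z)}.$$

**Example 1 (diffusion).** The model symbol of Section 1 is passive for $1/2\le\theta\le1$. So is the subdiffusion symbol $\Delta^\alpha M+K$ for $0<\alpha\le1$. Theorem 6 applies with $J=I$, for any spatial mesh and any time-independent diffusion coefficient.

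**Example 2 (waves).** For $Mu''+Bu'+Ku=f$, with the velocity as unknown, the symbol is $g=\Delta M+B+\Delta^{-1}K$. The three matrices need not commute, and $B$ may vanish. First-order acoustic and Maxwell systems have the form

$$g=\begin{bmatrix}\Delta M_1+B_1&G^T\\-G&\Delta M_2+B_2\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

In both cases Theorem 6 holds uniformly in the mesh, the step size, the final time and the material parameters.

**Example 3 (coefficients depending on time).** Consider convection–diffusion with a fixed skew-symmetric convection matrix $G$ and symmetric stiffness matrices $K_t$. Suppose that $\mu K\preceq K_t\preceq K$; no regularity in time is needed. In the unknowns $\theta u_t+(1-\theta)u_{t-1}$, the one-leg $\theta$-method has the matrix

$$\widetilde{\mathcal T}=T_n[\Delta M+K+G]+\operatorname{blockdiag}(K_t-K).$$

Here $H\succeq I_n\otimes K$, so Theorem 8 applies, after doubling if necessary. The bound is independent of the Péclet number and of the spatial contrast.

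**Example 4 (multistep schemes).** Theorem 9 covers the backward difference formulas of orders one to six for the heat equation. It also covers the implicit leap-frog scheme, and the explicit one when $\tau^2K\preceq4M$. If the spatial sine transform diagonalizes $M$ and $K$, then $\mathcal P$ lies in a fixed orthogonal multilevel algebra. Its inverse is then applied in $O(mn\log(mn))$ operations.

## 7 Conclusion

A fixed orthogonal transform gives a MINRES rate independent of both $m$ and $n$ for every system satisfying (A1) and (A2). With constants depending on the number of steps, it does the same for the multistep schemes of Section 4.1. For the leap-frog matrix, no well-conditioned transform in time achieves this through spectral equivalence to the absolute value.

The results have three main limitations. The spectrum is confined to two fixed intervals, but is not shown to cluster at $\pm1$. The constants have not been optimized or tested numerically. For waves, the independent spatial problems are of Helmholtz type, and their cost is a separate matter.

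Two questions remain open. One is whether the additive $O(\log n)$ iterations in Corollary 7 can be avoided with an orthogonal transform. The other is whether the redundancy in Theorem 10 is necessary.
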